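# Long-Run Optimal Sensor Tasking and the Limits of Tree Search for Linearized Catalogs without Process Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a sensor network can know a catalog of space objects over a long campaign, and whether tree search reaches that accuracy. The model has linearized measurements, no process noise, and orbital elements that drift polynomially in time, as in two-body motion. Viewing conditions must be bounded, have long-run averages, and make the catalog observable.

For every policy, even one that knows all future weather, the weighted covariance trace summed over $T$ steps is at least $(V^*-o(1))\ln T$, where $V^*$ is the value of an explicit convex program. A closed-form index rule with no lookahead attains $V^*$. If the averages converge at a polynomial rate, no policy gains more than a bounded amount over this rule in the entire campaign.

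In contrast, exactly solved discounted tree search of any fixed depth reduces asymptotically to a different one-step rule. For two-body drift and constant cost weights, its worst-case ratio to the optimum, over all admissible measurement models and priors, is exactly 4. The lower bound of 4 persists for any depth that grows sublinearly in time.

## 1. INTRODUCTION

A few sensors must keep track of many orbiting objects. Two questions follow: how accurately can a given network know the catalog, and how much planning does that accuracy require?

Fedeler, Holzinger and Whitacre [1] approach these questions with Monte Carlo Tree Search (MCTS). They task three optical sensors against 1000 objects in two-body motion, using a weighted covariance trace as the cost. Search to depth 15 beats an innovation-based greedy rule, a gain they attribute to lookahead. They also observe that the covariances do not settle, and they leave the limiting capability of the network open. Their analysis, which follows [2], concerns convergence of the search to the solution of the depth-limited problem. It does not ask whether that solution is a good tasking policy.

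Exact results on sensor scheduling concern other settings. Le Ny, Feron and Dahleh [3] obtain a tight convex bound for continuous-time filters with process noise and permanently available sensors. Dance and Silander [4] find optimal policies for a scalar state. The greedy guarantees of [5] rest on submodularity, which the covariance trace lacks. For orbital problems, predictive and myopic tasking have been compared numerically [6, 7].

The closest theory is sequential design for a fixed parameter, where one-step rules are asymptotically optimal [8, 9], together with gradient scheduling under time-varying conditions [10]. Orbital drift changes the problem, because the value of a measurement depends on when it is taken. For one uniformly sampled polynomial signal, the Legendre expansion and the variance factor $k^2$ used below are classical [11]. We also borrow the duality argument of optimal design [9] and the log-determinant bound of stochastic regression [12].

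Under the assumptions of Section 2, we prove three results that are, to our knowledge, new.

1. The optimal cumulative cost grows as $V^*\ln T$ with an explicit $V^*$. This identifies the limiting capability sought in [1], within the linearized noise-free model.
2. An index rule attains $V^*$ without a forecast. For $N$ objects and $m$ independently pointed sensors it costs $O(Nm)$ operations per step.
3. For drift of degree less than $k$ and constant weights, discounted tree search has worst-case long-run ratio exactly $k^2$ at every fixed depth. Two-body motion has $k=2$.

Section 2 sets out the model. Section 3 states the theorems and proves the general bounds. Section 4 gives an orbital example and the matching lower bound, and Section 5 discusses limitations.

## 2. CATALOG MAINTENANCE AND TREE SEARCH

### 2.1 The Covariance Model

Let $x_t\in\mathbb R^n$ stack the deviations of all orbital elements from their reference values. We assume

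$$x_{t+1}=Ax_t,\qquad (A-I)^k=0. \tag{1}$$

Two-body motion has exactly this form with $k=2$. In equinoctial elements with mean motion $\nu$, the mean longitude $\lambda$ advances by $\nu\Delta t$ and the other elements are constant.

At step $t$ the scheduler chooses a joint pointing $a_t$ from a finite set. It receives a linear Gaussian measurement whose information matrix $H^TR^{-1}H$ is

$$M_t=M(\omega_t,a_t,\xi_t)\succeq0 .$$

The environment $(\omega_t)$ is a fixed sequence describing geometry, lighting and weather. The $\xi_t$ are i.i.d. and describe missed detections. The means $\bar M_t(a)=E\,M(\omega_t,a,\xi_t)$ are known when $a_t$ is chosen, and $M_t$ is observed afterward.

Starting from $P_1\succ0$, the covariance and cost are

$$P_t^+=(P_t^{-1}+M_t)^{-1},\qquad P_{t+1}=AP_t^+A^T,\qquad c_t=\operatorname{tr}(W_tP_t),\qquad U_T=\sum_{t\le T}c_t. \tag{2}$$

The weights $W_t$ are deterministic. The weighted Cartesian trace of [1] has this form, with $W_t$ given by the Jacobian from elements to position and velocity.

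A policy may use the whole environment sequence, past outcomes and private randomness. It may not use $\xi_t,\xi_{t+1},\dots$ to choose $a_t$. For symmetric $Z$, put

$$h_t(Z)=\max_a\operatorname{tr}(Z\bar M_t(a)).$$

Assumptions A1–A3 hold throughout. Assumption A4 is used only where stated.

- **A1. Boundedness.** $\operatorname{tr}M\le\mu$, and $w_-I\preceq W_t\preceq w_+I$ with $w_->0$.
- **A2. Long-run averages.** $\hat W_T=T^{-1}\sum_{t\le T}W_t\to\bar W$, and $T^{-1}\sum_{t\le T}h_t(Z)\to h(Z)$ for every $Z$.
- **A3. Observability.** Let $\mathcal K$ be the compact convex set of positive semidefinite matrices whose support function is $h$. Some $K\in\mathcal K$ is positive definite on $\ker(A-I)$.
- **A4. Polynomial rate.** The errors in A2 are $O(T^{-\delta})$ for some $\delta>0$, uniformly over $\|Z\|\le1$.

The set $\mathcal K$ consists of the attainable average information rates. A2 holds for almost every realization of a stationary ergodic environment, and A4 holds for any periodic one. The $h_t$ share a Lipschitz constant, so convergence in A2 is uniform on bounded sets.

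### 2.2 Receding-Horizon Tree Search

As in [1], the reward is the decrease in weighted trace. Tree search with depth $d$ and discount $\gamma$ maximizes $E\sum_{j<d}\gamma^j(c_{t+j}-c_{t+j+1})$ over randomized closed-loop plans, executes the first action, and replans. Equivalently, it minimizes

$$E\sum_{j=1}^d\beta_jc_{t+j},\qquad \beta_j=\gamma^{j-1}(1-\gamma)\ \ (j<d),\qquad \beta_d=\gamma^{d-1}. \tag{3}$$

We let the planner solve (3) exactly, which is the limit a consistent MCTS method aims for. It knows the weights and the current measurement law. For later steps it may use the true environment, or any forecast that respects A1 and is independent of its actions and detection outcomes. Write $\tilde W_t=\sum_j\beta_jW_{t+j}$.

## 3. MODEL AND METHODOLOGY

**Definition: Drift Subspaces.** Let $L=\log A$, so that $L^k=0$. For $0\le l<k$, put

$$E_l=\ker L\cap\operatorname{range}L^l .$$

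Let $\Pi_l$ be the orthogonal projector onto $E_l$. If $K$ is positive definite on $E_0$, let $C_l(K)=(\Pi_lK\Pi_l)^\dagger$, the inverse of $K$ on $E_l$. For one two-body object, $E_0$ is spanned by the five elements other than $\nu$, and $E_1$ is spanned by $\lambda$.

**Definition: Capacity Constant.** Put

$$\Gamma(K)=\sum_{l<k}(2l+1)C_l(K),\qquad \Psi(K)=\operatorname{tr}(\bar W\Gamma(K)),\qquad V^*=\min_{K\in\mathcal K}\Psi(K), \tag{4}$$

with $\Psi=\infty$ when $K$ is singular on $E_0$. Let $K^*$ be a minimizer and $\Gamma^*=\Gamma(K^*)$.

**Definition: Index Policy.** Let $G_t=I+\sum_{s<t}M_s$. This sum is not propagated through the dynamics. The index policy chooses

$$a_t\in\arg\max_a\operatorname{tr}(Z_t\bar M_t(a)),\qquad Z_t=\sum_{l<k}(2l+1)\,C_l(G_t)\,\hat W_t\,C_l(G_t). \tag{5}$$

For separate objects and independently pointed sensors, the matrices are block diagonal and information adds across sensors. For two-body motion, (5) then becomes the following routine.

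**Algorithm 1.** One step of index tasking. Matrices are $5\times5$, with mean motion omitted, and each $G_i$ starts at $I$.

1. For each object $i$, update the running mean weight $\hat W_i$ and set
$$Z_i=G_i^{-1}\hat W_iG_i^{-1}+3\,\frac{(\hat W_i)_{\lambda\lambda}}{(G_i)_{\lambda\lambda}^2}\,e_\lambda e_\lambda^T.$$
2. Point each sensor at the visible object maximizing $p_D\operatorname{tr}(Z_iH^TR^{-1}H)$, where $p_D$ is the detection probability.
3. For each detection, add $H^TR^{-1}H$ to that object's $G_i$.

**Theorem 1 (Capacity).** *Under A1–A3, every policy satisfies $U_T\ge V^*\ln T-o(\ln T)$ almost surely. The same bound holds for $E\,U_T$, uniformly over policies. Under A4 the remainder is $O(1)$.*

**Theorem 2 (Optimality of the index policy).** *Under A1–A3, the index policy almost surely satisfies $tP_t\to\Gamma^*$ and $U_T=V^*\ln T+o(\ln T)$. Under A4 the remainder is $O(1)$.*

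**Theorem 3 (Tree search).** *Assume A1–A3, and fix $d\ge1$ and $\gamma\in[0,1)$. Let $\kappa$ be the supremum over $t$ of the condition number of $\bar W^{-1/2}\tilde W_t\bar W^{-1/2}$, so that $\kappa=1$ for constant weights. Tree search almost surely has the following properties.*

*(a) $Q_t=tP_t$ is bounded, and $a_t$ maximizes $\operatorname{tr}(Q_t\tilde W_tQ_t\bar M_t(a))$ up to $O(1/t)$.*

*(b) $\limsup U_T/\ln T\le\kappa k^2V^*$.*

*(c) If $W_t=W$ is constant and $\operatorname{tr}(\Gamma^*W\Gamma^*K^*)<h(\Gamma^*W\Gamma^*)$, then $\liminf U_T/\ln T>V^*$.*

**Theorem 4 (Sharpness).** *Let $k\ge2$ and $\epsilon>0$, and let $d(t)=o(t)$ be any depth sequence. There is a time-invariant model satisfying A1–A4, with two actions, certain detection and a suitable prior, in which tree search with any $\gamma\in[0,1]$ has $\lim U_T/\ln T\ge(k^2-\epsilon)V^*$.*

Call a sequence *negligible* if it tends to zero and, when A4 is assumed, is $O(t^{-\delta'})$ for some $\delta'>0$. The symbol $\mathcal R_T$ denotes any quantity of size $O(1+\sum_{t\le T}\epsilon_t/t)$ with $\epsilon_t$ negligible. Thus $\mathcal R_T=o(\ln T)$, and $\mathcal R_T=O(1)$ under A4. Constants in almost-sure statements may depend on the sample path.

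### 3.1 Scaling and the Convex Program

Choose a Jordan basis with $Le_{j,l}=e_{j,l-1}$ and $Le_{j,0}=0$. Define $D_te_{j,l}=t^{-l}e_{j,l}$. Then $D_t=D_\infty+O(1/t)$, where $D_\infty$ has range $E_0$, and $D_t^{-1}LD_t=L/t$. For $0\le s\le2t$,

$$A^{s-t}D_t=D_te^{(s/t-1)L}=B(s/t)+O(1/t),\qquad B(u)=D_\infty e^{(u-1)L}. \tag{6}$$

Define the scaled information $J_t=t^{-1}D_t^TP_t^{-1}D_t$. Unrolling (2) in information form gives, uniformly over policies,

$$J_t=\frac1t\sum_{s<t}B(s/t)^TM_sB(s/t)+O(1/t),\qquad tP_t=D_tJ_t^{-1}D_t^T. \tag{7}$$

In particular, $J_t$ is bounded. Put $J(K)=\int_0^1B(u)^TKB(u)\,du$. Let $p_l$ be the Legendre polynomials on $[0,1]$, normalized so that $p_l(1)=1$ and $\int_0^1p_l^2=1/(2l+1)$.

**Lemma 1.** *If $K$ is positive definite on $E_0$, then $J(K)\succ0$, and the kernel $\Phi(u)=B(u)J(K)^{-1}D_\infty^T$ satisfies*

$$\Phi(1)=\Gamma(K),\qquad \int_0^1\Phi\bar W\Phi^T\,du=Z(K):=\sum_l(2l+1)C_l\bar WC_l. \tag{8}$$

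*Proof.* On a Jordan chain of length $k_j$, the functions $B(u)z$ are exactly $e_{j,0}$ times the polynomials of degree less than $k_j$. Writing $B(u)z=\sum_lp_l(u)z_l$ therefore identifies $\mathbb R^n$ with $E_0\times\dots\times E_{k-1}$. In these coordinates,

$$z^TJ(K)z=\sum_l\frac{z_l^TKz_l}{2l+1},\qquad D_\infty z=\sum_lz_l .$$

The vector $z=J(K)^{-1}D_\infty^Tv$ maximizes $2v^TD_\infty z-z^TJ(K)z$. This problem separates over $l$ and gives $z_l=(2l+1)C_lv$. Hence $\Phi(u)=\sum_l(2l+1)p_l(u)C_l$, and (8) follows by orthogonality. ∎

The formula $v^TC_lv=\max_{x\in E_l}(2v^Tx-x^TKx)$ shows that $C_l\preceq C_0$. Differentiating, and using $C_lKC_l=C_l$, gives

$$\nabla\Psi(K)=-Z(K),\qquad \operatorname{tr}(Z(K)K)=\Psi(K).$$

The second derivative in a direction $\Delta$ is $2\sum_l(2l+1)\operatorname{tr}(\bar WC_l\Delta C_l\Delta C_l)$. Every term is nonnegative. For bounded $K$, the term $l=0$ is at least a positive multiple of $\|\Pi_0\Delta\Pi_0\|^2$.

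Since $\Psi$ diverges as $K$ becomes singular on $E_0$, the minimum in (4) is attained. With $Z^*=Z(K^*)$, first-order optimality and the second-derivative bound give

$$h(Z^*)=V^*,\qquad \Psi(K)\ge2V^*-\operatorname{tr}(Z^*K)+b\,\|\Pi_0(K-K^*)\Pi_0\|^2 \tag{9}$$

on any bounded set of $K\succeq0$, for some $b>0$. In particular, $\Gamma^*$, $Z^*$ and $J_*=J(K^*)$ do not depend on the choice of minimizer.

### 3.2 Averaging over Viewing Conditions

Call a matrix sequence $Y_t$ *slow* if $\|Y_t\|\le b$ and $\|Y_{t+1}-Y_t\|\le b/t$ for some $b$.

**Lemma 2.** *Let $\phi_t$ be functions with a common Lipschitz constant and $\phi_t(0)=0$. Suppose that $T^{-1}\sum_{t\le T}\phi_t(Y)$ is negligible, uniformly on bounded sets. Then $T^{-1}\sum_{t\le T}\phi_t(Y_t)$ is negligible, uniformly over slow sequences with a given $b$. Moreover, $\sum_{t\le T}\phi_t(Y_t)/t=\mathcal R_T$.*

*Proof.* The quantity

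$$\eta_T=\frac1T\Big(1+\max_{s\le T}\sup_{\|Y\|\le b}\Big|\sum_{t\le s}\phi_t(Y)\Big|\Big)$$

is negligible. Split $[1,T]$ into $q=\lceil\eta_T^{-1/2}\rceil$ nearly equal blocks and freeze $Y_t$ on each. Each frozen sum has size at most $2T\eta_T$. On block $j$ the sequence varies by $O(1/j)$. The average is therefore $O(q\eta_T+(1+\ln q)/q)$, which is negligible. Summation by parts gives the last claim. ∎

By A2, the lemma applies to $h_t-h$ and to $\operatorname{tr}(Y(W_t-\bar W))$. It also applies almost surely to $\operatorname{tr}(Y(M_t-\bar M_t(a_t)))$, whose averages are $O(T^{-1/3})$ by Azuma's inequality and the Borel–Cantelli lemma.

### 3.3 The Lower Bound

*Proof of Theorem 1.* Let $X_t=t^{-1}D_tJ_*^{-1}D_\infty^T$, and let $\Phi$ be the kernel of Lemma 1 at $K^*$. Completing the square gives

$$c_t=2\operatorname{tr}(W_tX_t)-\operatorname{tr}(W_tX_t^TP_t^{-1}X_t)+\sigma_t,$$

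where $\sigma_t=\operatorname{tr}\big(W_t(X_t-P_t)^TP_t^{-1}(X_t-P_t)\big)\ge0$. By (7),

$$c_t=\frac2t\operatorname{tr}(W_t\Gamma^*)-\frac1{t^2}\sum_{s<t}\operatorname{tr}\big(M_s\Phi(s/t)W_t\Phi(s/t)^T\big)+\sigma_t+O(t^{-2}).$$

Sum over $t\le T$. The first terms total $2V^*\ln T+\mathcal R_T$. In the double sum, the matrix multiplying $M_s$ is at most

$$N_s=\sum_{t>s}t^{-2}\,\Phi(s/t)W_t\Phi(s/t)^T .$$

For $t>s$, the maps $W\mapsto t^{-2}\Phi(s/t)W\Phi(s/t)^T$ have norm $O(t^{-2})$ and increments $O(t^{-3})$. Summation by parts shows that replacing $W_t$ by $\bar W$ changes $sN_s$ by $O(\sup_{t\ge s}\|\hat W_t-\bar W\|)$.

After this replacement, compare the sum with its integral and substitute $u=s/t$. By (8), $sN_s-Z^*$ is negligible. The double sum is therefore at most $\sum_{s\le T}\operatorname{tr}(Z^*M_s)/s+\mathcal R_T$.

Finally, $\operatorname{tr}(Z^*\bar M_s(a_s))\le h_s(Z^*)$, and $h(Z^*)=V^*$. We obtain

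$$U_T\ge V^*\ln T+\sum_{t\le T}\sigma_t-\mathcal R_T-\sum_{s\le T}\frac{\operatorname{tr}\big(Z^*(M_s-\bar M_s(a_s))\big)}s. \tag{10}$$

Here $\mathcal R_T$ can be taken deterministic and independent of the policy. The last sum is a mean-zero martingale bounded in $L^2$, so it converges almost surely. ∎

### 3.4 No Direction Is Neglected

Both upper bounds require that information accumulate in every direction. Let $\psi(x)=x^2/(1+x)$, which is increasing and convex for $x\ge0$. Put $\ell_t=\min\{1,\operatorname{tr}(P_tM_t)\}$, and let $\bar\ell_t$ be its conditional mean given the past and $a_t$.

**Lemma 3.** *Suppose that, for some $b$ and all $t$,*

$$\psi(h_t(P_t))\le b\,\|P_t\|\,\bar\ell_t. \tag{11}$$

*Then $\rho_t=\|J_t^{-1}\|$ is almost surely bounded.*

*Proof.* Measurements only reduce covariance. So for $t\le s\le2t$,

$$A^{s-2t}P_{2t}(A^{s-2t})^T\preceq P_s\preceq A^{s-t}P_t(A^{s-t})^T .$$

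By (6), the upper bound gives $\rho_s=O(\rho_t)$ and $\|P_s\|=O(\rho_t/t)$.

Let $z$ be a top unit eigenvector of $J_{2t}^{-1}$. The lower bound gives $P_s\succeq(\rho_{2t}/2t)\,v_sv_s^T$, where $v_s=B(s/2t)z+O(1/t)$. The matrix $\int_{1/2}^1B^TK^*B\,du$ is positive definite, because $B(u)z$ is a nonzero polynomial with values in $E_0$.

Since $h(vv^T)\ge v^TK^*v$, Lemma 2 yields $\sum_{t\le s<2t}h_s(P_s)\ge b_1\rho_{2t}$ for large $t$, with $b_1>0$. Sum (11) over this window and apply Jensen's inequality:

$$t\,\psi(b_1\rho_{2t}/t)=O(\rho_t\Lambda_t/t),\qquad \Lambda_t=\sum_{t\le s<2t}\bar\ell_s .$$

Because $\psi(x)\le y$ implies $x\le\sqrt y+y$,

$$\rho_{2t}=O\big(\sqrt{\rho_t\Lambda_t}+\rho_t\Lambda_t/t\big). \tag{12}$$

It remains to bound $\Lambda_t$. Since $\det A=1$,

$$\ell_s\le2\ln\det(I+P_sM_s)=2(\ln\det P_s-\ln\det P_{s+1}).$$

Telescoping, with (7) and the boundedness of $J_t$, gives

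$$\sum_{s<t}\ell_s=O(\ln t),\qquad \sum_{t\le s<2t}\ell_s=O(1+\ln^+\rho_t). \tag{13}$$

The process $\exp\sum_{s\le t}(\bar\ell_s/2-\ell_s)$ is a nonnegative supermartingale, because $e^{-x}\le1-x/2$ on $[0,1]$. It is almost surely bounded, so $\Lambda_t=O(\ln t)$. For large $t$, (12) now gives

$$\rho_{2t}\le\tfrac12\rho_t+O(\Lambda_t). \tag{14}$$

Iterating along powers of two shows that $\rho_t=O(\ln t)$, and so $\|P_t\|=O(\ln t/t)$.

The conditional variances of $\ell_t$ are at most $\mu^2\|P_t\|^2$ and are thus summable. Hence $\sum(\ell_t-\bar\ell_t)$ converges almost surely, and (13) improves the bound to $\Lambda_t=O(1+\ln^+\rho_t)$. Then (14) gives $\rho_{2t}\le\frac34\rho_t+O(1)$. This bounds $\rho_t$ along powers of two, and hence for all $t$. ∎

### 3.5 Optimality of the Index Policy

*Proof of Theorem 2.* The matrices $C=C_0(G_t)$ are the covariances of an auxiliary model on $E_0$ with $A=I$ and prior $I$. That model inherits A1–A3.

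We have $w_-C^2\preceq Z_t\preceq k^2w_+\|C\|C$. By Cauchy–Schwarz and (5), every action $a$ satisfies

$$\operatorname{tr}(C\bar M_t(a))^2\le\mu\operatorname{tr}(C^2\bar M_t(a))\le\frac{\mu k^2w_+}{w_-}\,\|C\|\operatorname{tr}(C\bar M_t(a_t)).$$

As $\operatorname{tr}(CM_t)\le\mu$, this implies (11) for the auxiliary model. By Lemma 3, the slow sequence $K_t=G_t/t$ is uniformly positive definite on $E_0$.

The function $1/\Psi$ is homogeneous of degree one, with gradient $Y(K)=Z(K)/\Psi(K)^2$. Taylor's formula gives

$$\frac1{\Psi(G_{t+1})}-\frac1{\Psi(G_t)}=\operatorname{tr}(Y(K_t)M_t)+O(1/t). \tag{15}$$

For $\theta>0$, convexity gives

$$V^*/\theta=\Psi(\theta K^*)\ge2\Psi(K)-\theta\operatorname{tr}(Z(K)K^*).$$

Taking $\theta=V^*/\Psi(K)$ shows that $h(Y(K))\ge1/V^*$.

The sequence $Y(K_t)$ is slow. Since $\hat W_t-\bar W$ is negligible, $a_t$ attains $h_t(Y(K_t))$ up to a negligible error. Summing (15) and applying Lemma 2 gives $\Psi(K_T)\le V^*+\epsilon_T$, with $\epsilon_T$ negligible.

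Likewise, $\operatorname{tr}(Z^*K_T)$ exceeds $h(Z^*)=V^*$ by at most a negligible amount. By (9), $\Pi_0(K_T-K^*)\Pi_0$ is negligible.

Lemma 2 now applies to $\phi_s(Y)=\operatorname{tr}(Y\Pi_0(M_s-K^*)\Pi_0)$. Used on each entry of (7), it shows that $J_t-J_*$ is negligible. By Lemma 1, so is $tP_t-\Gamma^*$. Therefore

$$U_T=\sum_{t\le T}\frac{\operatorname{tr}(W_t\Gamma^*)}t+\mathcal R_T=V^*\ln T+\mathcal R_T. \qquad ∎$$

### 3.6 Tree Search Becomes a One-Step Rule

*Proof of Theorem 3(a).* Fix an action $a$ and compare the optimal plan with the following alternative. It takes $a$ first, draws an independent dummy outcome for $a_t$, and continues as the optimal plan would after that outcome. Couple the two plans so that their later information matrices agree. Also consider a baseline run with those later matrices and no first measurement.

If the first matrix is $M$ and $x=\operatorname{tr}(P_tM)$, then $P_t^{-1}+M\preceq(1+x)P_t^{-1}$. Adding the same later information preserves this comparison. The first measurement thus removes at most a fraction $\min\{1,x\}$ of each baseline cost. So the optimal plan improves on the baseline by $O(\|P_t\|\bar\ell_t)$ in expectation.

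The alternative is never worse than the baseline, and its first update satisfies

$$\operatorname{tr}(P_t-P_t^+)\ge\frac{\operatorname{tr}(P_tMP_t)}{1+x}\ge\frac{\psi(x)}\mu .$$

Since $\beta_1>0$, Jensen's inequality shows that it improves on the baseline by at least a positive multiple of $\psi(\operatorname{tr}(P_t\bar M_t(a)))$. Optimality gives (11), so $J_t^{-1}$ and $Q_t$ are bounded.

By (6) and (7), $(A-I)P_t=O(t^{-2})$. Induction on $j\le d$ then gives, uniformly over all branches of the tree,

$$P_{t+j}=A^jP_t(A^j)^T-\sum_{i<j}P_tM_{t+i}P_t+O(t^{-3}). \tag{16}$$

In particular, $Q_t$ is slow. Substitute (16) into (3) for the two coupled plans. The terms with $i\ge1$ cancel, leaving

$$\operatorname{tr}(Q_t\tilde W_tQ_t\bar M_t(a_t))\ge h_t(Q_t\tilde W_tQ_t)-O(1/t). \qquad ∎ \tag{17}$$

### 3.7 The Factor $k^2$

*Proof of Theorem 3(b).* The potential for this argument is the error in reconstructing the entire past trajectory:

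$$S_t=\operatorname{tr}(\Omega_tP_t),\qquad \Omega_t=\int_0^te^{-rL^T}\bar We^{-rL}\,dr .$$

A vector polynomial $f=\sum_{l<k}p_lf_l$ satisfies $|f(1)|^2\le k^2\int_0^1|f|^2$, by Cauchy–Schwarz and $\sum_{l<k}(2l+1)=k^2$. Taking $f(u)=\bar W^{1/2}e^{(u-1)tL}x$ gives

$$\Omega_t\succeq(t/k^2)\,\bar W .$$

Also, $A^T\Omega_{t+1}A=\Omega_t+\int_0^1e^{rL^T}\bar We^{rL}\,dr$. Put $q_t=\operatorname{tr}(\bar WQ_t)$. Using $P_t-P_t^+=P_tM_tP_t+O(t^{-3})$ and $(e^{rL}-I)P_t=O(t^{-2})$ for $r\in[0,1]$, we obtain

$$S_{t+1}\le S_t-\frac{\operatorname{tr}(Q_t\bar WQ_tM_t)}{k^2t}+\frac{q_t}t+O(t^{-2}).$$

Since $S_t\ge0$, summation gives

$$\sum_{t\le T}\frac{\operatorname{tr}(Q_t\bar WQ_tM_t)}t\le k^2\sum_{t\le T}\frac{q_t}t+O(1). \tag{18}$$

By (17) and the definition of $\kappa$,

$$\operatorname{tr}(Q_t\bar WQ_t\bar M_t(a_t))\ge\kappa^{-1}h_t(Q_t\bar WQ_t)-O(1/t).$$

Lemma 2 therefore bounds the left side of (18) below by $\kappa^{-1}\sum_{t\le T}h(Q_t\bar WQ_t)/t-\mathcal R_T$.

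If $Q$ is symmetric with range in $E_0$, then $Q=C_0(K^*)K^*Q$. Cauchy–Schwarz gives

$$\operatorname{tr}(\bar WQ)^2\le\operatorname{tr}(\bar WC_0(K^*))\operatorname{tr}(Q\bar WQK^*)\le V^*h(Q\bar WQ).$$

By (7), $Q_t$ is within $O(1/t)$ of such a matrix. With $v=\kappa k^2V^*$, it follows that

$$\sum_{t\le T}\frac{q_t^2}t\le v\sum_{t\le T}\frac{q_t}t+\mathcal R_T .$$

Since $q_t^2\ge2vq_t-v^2$, this gives $\sum_{t\le T}q_t/t\le v\ln T+\mathcal R_T$. By Lemma 2, that sum differs from $U_T$ by $\mathcal R_T$. ∎

### 3.8 A Criterion for Strict Suboptimality

*Proof of Theorem 3(c).* Suppose that $U_T/\ln T\to V^*$ along a subsequence. Write $\langle y_t\rangle$ for the limit of $(\ln T)^{-1}\sum_{t\le T}y_t/t$ along it. Put $F_t=J_t^{-1}D_t^T$ and $F_*=J_*^{-1}D_\infty^T$. The slack in (10) is

$$\sigma_t=t^{-1}\operatorname{tr}\big(W(F_t-F_*)^TJ_t(F_t-F_*)\big).$$

As $J_t^{-1}$ is bounded, (10) forces $\langle\|F_t-F_*\|\rangle=0$. Hence also $\langle\|Q_t-\Gamma^*\|\rangle=0$.

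Expanding (16) for $j=1$ with (6) gives

$$t(Q_{t+1}-Q_t)=\mathcal L(F_t)-Q_tM_tQ_t+O(1/t),$$

where $\mathcal L(F)=D_\infty F+D_\infty LF+(D_\infty LF)^T$. Divide by $t$ and sum. The left side telescopes and stays bounded, so $\langle\Gamma^*M_t\Gamma^*\rangle=\mathcal L(F_*)$.

The same calculation for the constant sequence $M_t=K^*$, for which $J_t\to J_*$, gives $\Gamma^*K^*\Gamma^*=\mathcal L(F_*)$. Therefore

$$\langle\operatorname{tr}(\Gamma^*W\Gamma^*M_t)\rangle=\operatorname{tr}(\Gamma^*W\Gamma^*K^*).$$

By (17) and Lemma 2, the left side equals $h(\Gamma^*W\Gamma^*)$. This contradicts the hypothesis. Together with Theorem 1, it proves the claim. ∎

## 4. EXAMPLE SCENARIOS

### 4.1 Circular Orbits with Angles-Only Measurements

Consider circular equatorial orbits with radii $r_i$ and mean motions $\nu_i$, where each $\nu_i\Delta t/2\pi$ is irrational. An idealized sensor at the Earth's center measures both angles of one object per step, each with variance $\sigma^2$. At orbital phase $\theta$, the linearized angles are

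$$\delta\lambda+2(e_x\sin\theta-e_y\cos\theta),\qquad i_x\sin\theta-i_y\cos\theta .$$

On the elements $(\lambda,e_x,e_y,i_x,i_y)$, the phase-averaged information is $\bar K=\sigma^{-2}\operatorname{diag}(1,2,2,\frac12,\frac12)$. Thus $\Gamma(\bar K)=\sigma^2\operatorname{diag}(4,\frac12,\frac12,2,2)$.

Use the orbit-averaged Cartesian trace, with position weight $w_r>0$ and velocity weight $w_v>0$. On these five elements,

$$W_i=w_rr_i^2\operatorname{diag}(1,\tfrac52,\tfrac52,\tfrac12,\tfrac12)+w_vr_i^2\nu_i^2\operatorname{diag}(1,1,1,\tfrac12,\tfrac12).$$

Suppose object $i$ receives a share $\pi_i$ of the exposures, uniformly in phase. Its index is then $v_i/\pi_i^2$ and its tree-search score is $g_i/\pi_i^2$, at every phase, where

$$v_i=\sigma^2r_i^2(8.5\,w_r+7\,w_v\nu_i^2),\qquad g_i=\sigma^2r_i^2(20.5\,w_r+19\,w_v\nu_i^2).$$

The shares $\pi_i\propto\sqrt{v_i}$ equalize the indices, so they satisfy the first-order condition for (4). Hence

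$$V^*=\Big(\sum_i\sqrt{v_i}\Big)^2 .$$

At these shares the tree-search scores are proportional to $g_i/v_i$, which increases strictly with $\nu_i$. If the catalog contains two different radii, Theorem 3(c) shows that tree search is strictly suboptimal for every prior, fixed depth and $\gamma<1$. The scores differ by less than 13 percent, so this example does not establish a large loss.

### 4.2 A Worst-Case Scenario

*Proof of Theorem 4.* Take an orthonormal basis consisting of one Jordan chain $e_0,\dots,e_{k-1}$ and a vector $f$ with $Lf=0$. Here $D_\infty=\Pi_0$. For small $\eta>0$, put $v=\eta e_0-k^2f$ and $w=e_0+\eta f$. Define the two actions and the weight by

$$M^{(1)}=\Pi_0,\qquad M^{(2)}=\eta^{-4}vv^T,\qquad W=ww^T+\zeta I .$$

Let $\Gamma=\Gamma(\Pi_0)=k^2e_0e_0^T+ff^T$, and note that $v^T\Gamma w=0$. Choose $0<\zeta\le\eta$ small enough that

$$\operatorname{tr}(\Gamma W\Gamma M^{(2)})=\zeta\eta^{-4}|\Gamma v|^2\le1<k^4\le\operatorname{tr}(\Gamma W\Gamma M^{(1)}). \tag{19}$$

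*The optimum.* For $K=(1-\eta)M^{(1)}+\eta M^{(2)}$, we have $C_0\preceq\Pi_0/(1-\eta)$ and $C_l\preceq\eta\,e_0e_0^T$ for $l\ge1$. Hence

$$V^*\le\frac{1+\eta^2+2\zeta}{1-\eta}+k^2(1+\zeta)\eta=1+O(\eta).$$

*Tree search.* Let $P_1$ be the covariance obtained from $I$ after $t_0$ uses of action 1, and put $\tau=t+t_0$. For any $\alpha>0$, every sufficiently large $t_0$ gives $d(t)\le\alpha\tau$ for all $t$.

Suppose that only action 1 has been used before time $t$, and consider any plan that begins with action 2. Keep its later actions, and replace its first matrix by $M_\theta=(1-\theta)M^{(2)}+\theta M^{(1)}$. For $1\le j\le d(t)$,

$$P_{t+j}=\tau^{-1}A^jD_\tau\,\mathcal J^{-1}(A^jD_\tau)^T,$$

$$\mathcal J=\tau^{-1}D_\tau^T\Big[P_t^{-1}+M_\theta+\sum_{0<i<j}(A^i)^TM_{t+i}A^i\Big]D_\tau .$$

By (6) and (7), $A^jD_\tau=\Pi_0+O(\alpha+1/\tau)$ and $\mathcal J=J(\Pi_0)+O(\alpha+1/\tau)$, uniformly over plans. Differentiation and Lemma 1 give

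$$\tau^2\,\frac{dc_{t+j}}{d\theta}=-\operatorname{tr}\big(\Gamma W\Gamma(M^{(1)}-M^{(2)})\big)+O(\alpha+1/\tau).$$

With $\eta$ and $\zeta$ fixed, choose $\alpha$ small and then $t_0$ large. By (19), this derivative is negative on $[0,1]$. Switching the first action to action 1 thus lowers every cost in the window.

By induction, tree search never uses action 2. Hence $U_T/\ln T\to\operatorname{tr}(W\Gamma)\ge k^2$. Taking $\eta$ small completes the proof. ∎

### 4.3 Time-Varying Weights

The factor $\kappa$ in Theorem 3(b) cannot be dropped. Take $A=P_1=I_n$ with $n\ge3$. Action $i$ measures coordinate $i$ with unit noise, but only at times divisible by $d+1$. Let $W_t=I$ except at those times, when its first diagonal entry is raised so that $\bar W=\operatorname{diag}((n-1)^2,1,\dots,1)$.

No window that begins at an exposure contains the large weight. Tree search therefore measures the largest variance and serves all coordinates equally. Its cost constant is $(d+1)n^2(n-1)$, while $V^*=4(d+1)(n-1)^2$. The ratio exceeds $n/4$.

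## 5. DISCUSSION

With constant weights, the two limiting scores can be compared directly:

$$\text{tree search: }\Big(\sum_l(2l+1)C_l\Big)W\Big(\sum_l(2l+1)C_l\Big),\qquad \text{index: }\sum_l(2l+1)\,C_lWC_l .$$

They agree when there is no drift. For an along-track element decoupled from the others, tree search applies a factor of 16 where the optimal factor is 4. The effect of a measurement changes over a time comparable to the age of the track, and a fixed window cannot see that change.

The results have four main limitations.

- The theorems are asymptotic for a fixed catalog, and their remainders are not uniform in its size. They do not decide whether lookahead helps during the single day simulated in [1].
- Measurements are linearized about reference orbits. Relinearization, data association and loss of custody are not analyzed.
- Process noise and slew constraints are excluded. Persistent process noise would eventually stop the $1/t$ decay.
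- The example attaining $k^2$ uses specially chosen measurement matrices and a tuned prior. The worst ratio among angles-only geometries remains open.

## 6. CONCLUSION

For the linearized model without process noise, under A1–A3, the long-run capability of a sensor network is the value of the convex program (4), and the index rule (5) attains it. Under A4, lookahead and perfect weather forecasts together improve on that rule by only a bounded cumulative amount. With two-body drift and constant weights, discounted tree search of any fixed depth has the same worst-case ratio as one-step greedy tasking, namely 4.
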